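\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sharp convergence conditions and rates for nonlinear spectral core-periphery detection in multiplex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear spectral method of Bergermann, Stoll and Tudisco ranks the nodes and layers of a multiplex network by coreness. It maximises a sum of smoothed maxima with exponent $\alpha$ over node vectors of unit $p$-norm and layer vectors of unit $q$-norm, and it is known to reach the global maximum if $p>2\alpha-1+2/(q-1)$.
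We prove that the method converges linearly to the global maximum, on all connected networks and from all positive starting vectors, if and only if $p>\alpha$ and $1/p+1/q\le1$. In the interior of this range its exact worst-case rate is the larger of $(\alpha-1)/(p-1)$ and $((p-1)(q-1))^{-1/2}$. We also determine the exact range of convergence without a rate, and the exact range and rate for multilayer networks with inter-layer edges.
For $p<\alpha$ the maximum is NP-hard to approximate within some constant factor, while for $1/p+1/q\le1$ a factor arbitrarily close to $2^{1/\alpha-1/p}$ is reached in logarithmically many iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many networks, most edges have at least one end in a small set of nodes. Core-periphery detection, formalised by Borgatti and Everett \cite{BE}, is the task of finding such a set. Tudisco and Higham \cite{TH19} relaxed it to the search for a node coreness vector $x$ of unit $p$-norm that maximises the sum of the kernel
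\begin{equation}\label{eq:kernel}
\kappa(x_i,x_j)=(x_i^\alpha+x_j^\alpha)^{1/\alpha}
\end{equation}
over all edges. For multiplex networks, whose edges come in several layers, Bergermann, Stoll and Tudisco \cite{BST} added a layer coreness vector $c$ of unit $q$-norm and updated both vectors by a nonlinear power iteration. Their main result \cite[Theorem 3.1]{BST} states that this iteration converges to the global maximum at rate $\rho(M)$ whenever the spectral radius $\rho(M)$ of
\begin{equation}\label{eq:M}
M=\begin{bmatrix}\frac{2(\alpha-1)}{p-1}&\frac1{p-1}\\[.4em] \frac2{q-1}&0\end{bmatrix}
\end{equation}
is less than one. This is equivalent to $p>2\alpha-1+2/(q-1)$. Bergermann and Tudisco \cite[Theorem 1]{BT} later obtained a condition of the same type for networks with inter-layer edges. To our knowledge, these are the best available guarantees for the two methods.

More is known in two special cases. For a single layer, and even for a hypergraph, Tudisco and Higham \cite[Theorem 4.1]{TH22} give convergence at rate $(\alpha-1)/(p-1)$ for all $p>\alpha$. For $\alpha=1$ the objective is bilinear and its maximum is an operator norm of a nonnegative matrix. Here the condition $1/p+1/q\le1$ goes back to Boyd \cite{Boyd}, and under it the problem is concave in the entrywise powers $x^p$ and $c^q$, see e.g.\ \cite{PS}. Gautier, Hein and Tudisco \cite{GHT} treat more general norms by Birkhoff contraction ratios, which allows them to pass Boyd's threshold for positive matrices.

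In this work, we show that the conditions from these two special cases, taken together, are exactly what the multiplex method needs. The kernel and the node-layer coupling each have a contraction factor. These factors reinforce each other in $\rho(M)$, but the true worst-case rate is just the larger of the two. For $\alpha=10$ and $q=2$, as used in \cite{BST}, the condition $p>21$ becomes $p>10$, and the rate for $p=22$ drops from $0.957$ to $3/7$. Explicit networks with at most two layers show that neither the range nor the rate can be improved. For the small values of $p$ preferred in the experiments of \cite{BST}, we prove a hardness result and a constant-factor guarantee.

The proof replaces the Thompson metric of \cite{BST} by a Kullback--Leibler divergence from a maximiser. Such potentials are due to Arimoto \cite{Ari} and Csisz\'ar and Tusn\'ady \cite{CT}, and Zhang \cite{Zhang} used one to obtain linear rates for market dynamics. Chu and Li \cite{CL} recently developed a general theory of multiplicative gradient methods on a simplex, and the single-layer iteration is such a method in the variable $x^p$. The simultaneous update of two vectors behaves differently: it can oscillate even when the problem is concave in $(x^p,c^q)$. We handle it by splitting each divergence into a part within edges and a part between edges. The kernel acts only on the first part and the coupling only on the second.

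Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the convergence results. Section~\ref{sec:small} treats small values of $p$, and Section~\ref{sec:compare} compares the old and new rates. All proofs are given in the appendices.

\section{Problem formulation}\label{sec:problem}

A \emph{multiplex network} with $n$ nodes and $L$ layers is given by nonzero symmetric matrices $A^{(1)},\dots,A^{(L)}\in\{0,1\}^{n\times n}$ with zero diagonal. We always assume that the union of the layers is a connected graph. The objective function of \cite{BST} is
\begin{equation}\label{eq:multiplex}
f(x,c)=\sum_{k=1}^L\sum_{i,j=1}^n c_kA^{(k)}_{ij}\kappa(x_i,x_j).
\end{equation}
Fix $p,q>1$, with H\"older conjugates $p^*$ and $q^*$. Let $\mathcal S$ be the set of nonnegative pairs $(x,c)$ with $\|x\|_p=\|c\|_q=1$, and let $\mathcal S^+$ be the set of positive pairs in $\mathcal S$. We write $\lambda=\max_{\mathcal S}f$, and by a \emph{maximiser} we always mean a point of $\mathcal S$ at which $f=\lambda$.

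With entrywise powers, let $J_{p^*}(y)=(y/\|y\|_{p^*})^{1/(p-1)}$. The nonlinear spectral method is
\begin{equation}\label{eq:iter}
x^{(t+1)}=J_{p^*}\big(\nabla_xf(x^{(t)},c^{(t)})\big),\qquad
c^{(t+1)}=J_{q^*}\big(\nabla_cf(x^{(t)},c^{(t)})\big).
\end{equation}
Rescaling $x^{(t)}$ or $c^{(t)}$ does not change the next iterate, so we take the starting pair in $\mathcal S^+$. The \emph{uniform start} is the pair of constant vectors.

Our convergence proof applies to the more general objective
\begin{equation}\label{eq:general}
f(x,c)=\sum_{e\in\mathcal E}g_e(x)h_e(c),\qquad
g_e(x)=\Big(\sum_{i=1}^nB_{ei}x_i^\alpha\Big)^{1/\alpha},\quad
h_e(c)=\Big(\sum_{k=1}^LD_{ek}c_k^\beta\Big)^{1/\beta}.
\end{equation}
Here $\alpha,\beta\ge1$, the edge set $\mathcal E$ is finite, and $B,D$ are nonnegative matrices without zero rows or columns. The iterates then remain in $\mathcal S^+$. We say that $e$ \emph{meets} node $i$ if $B_{ei}>0$, and layer $k$ if $D_{ek}>0$. We call $f$ \emph{connected} if joining any two nodes met by a common edge gives a connected graph.

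The objective \eqref{eq:multiplex} is a connected instance of \eqref{eq:general} with $\beta=1$ and one edge for each nonzero entry $A^{(k)}_{ij}$. Another instance is the objective of \cite{BT} for weighted and directed multilayer networks without isolated nodes or layers,
\begin{equation}\label{eq:multilayer}
f(x,c)=\sum_{i,j=1}^n\sum_{k,l=1}^LA_{ij}^{kl}\,(x_i^\alpha+x_j^\alpha)^{1/\alpha}(c_k^\beta+c_l^\beta)^{1/\beta},\qquad A^{kl}_{ij}\ge0,
\end{equation}
where the weights are absorbed into $B$.

\section{Global convergence of the nonlinear spectral method}\label{sec:main}

We first give sufficient conditions for convergence and then show that they are necessary. Both are expressed through
\begin{equation}\label{eq:tau}
a=\frac{\alpha-1}{p-1},\qquad b=\frac{\beta-1}{q-1},\qquad
\sigma=\frac1{\sqrt{(p-1)(q-1)}},\qquad \tau=\max\{a,b,\sigma\}.
\end{equation}
For multiplex networks $b=0$. The conditions $\sigma\le1$, $q\ge p^*$ and $1/p+1/q\le1$ are equivalent.

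For probability vectors let $\KL(\mu\,\|\,\nu)=\sum_i\mu_i\log(\mu_i/\nu_i)$, where terms with $\mu_i=0$ are omitted. Given a maximiser $(x^*,c^*)$, we define
\[
V_t=\frac{\sqrt{p-1}}p\,\KL\big((x^*)^p\,\|\,(x^{(t)})^p\big)
+\frac{\sqrt{q-1}}q\,\KL\big((c^*)^q\,\|\,(c^{(t)})^q\big).
\]
We say that the iteration converges \emph{at rate $\theta$} if there is a constant $C$ with
\begin{equation}\label{eq:rate}
\|x^{(t)}-x^*\|+\|c^{(t)}-c^*\|\le C\theta^t\qquad\text{for all }t\ge0,
\end{equation}
and \emph{linearly} if this holds for some $\theta<1$. The constant $C$ may depend on the parameters, the network and the start. Dependence on the start is unavoidable: on a single edge each step multiplies $\log(x_1/x_2)$ by $a$, so the iterates can stay near the boundary for arbitrarily long.

Our first main result is proved in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:conv}
Let $f$ be of the form \eqref{eq:general} and let $\tau\le1$. For every start in $\mathcal S^+$, the iteration \eqref{eq:iter} has the following properties.
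\begin{enumerate}
\item For every maximiser we have $V_t\le\tau^tV_0$ and
\[
\log\frac{\lambda}{f(x^{(t)},c^{(t)})}\le\frac{\tau^tV_0}{\sqrt{\min\{p,q\}-1}},\qquad
\sum_{t=0}^\infty\log\frac{\lambda}{f(x^{(t)},c^{(t+1)})}\le\sqrt{q-1}\,V_0.
\]
The uniform start satisfies $V_0\le\frac12\log(nL)$.
\item If $\tau<1$, the maximiser is unique and positive, and the iteration converges to it at rate $\tau$.
\item If $a,b<1$, $\sigma=1$ and $f$ is connected, the maximiser is unique and positive, and the iteration converges to it linearly.
\item If $\sigma<1$, the iteration converges to a maximiser, even if $a=1$ or $b=1$.
\end{enumerate}
\end{theorem}

For the uniform start, the bounds in (i) depend on the network only through $\log(nL)$. For fixed parameters with $\tau<1$, the maximum is therefore found to relative accuracy $\varepsilon$ in $O(\log\log(nL)+\log(1/\varepsilon))$ iterations. Each iteration takes time linear in the number of edges of the network.

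The second main result shows that the parameter ranges and the rate in Theorem~\ref{thm:conv} are optimal. Its proof, and that of the corollary, can be found in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:sharp}
Let $\alpha,p,q>1$ and consider \eqref{eq:iter} for the multiplex objective \eqref{eq:multiplex}.
\begin{enumerate}
\item The iteration converges to a maximiser for all multiplex networks and all positive starts if and only if $p\ge\alpha$ and $q\ge p^*$, with at least one of the two inequalities strict. For all other parameters, it fails on a nonempty open set of starts for some network with $L\le2$.
\item The iteration converges linearly to a maximiser for all multiplex networks and all positive starts if and only if $p>\alpha$ and $q\ge p^*$.
\item If $p>\alpha$ and $q>p^*$, the smallest rate valid for all multiplex networks and all positive starts is
\[
\tau=\max\Big\{\frac{\alpha-1}{p-1},\ \frac1{\sqrt{(p-1)(q-1)}}\Big\}.
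\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:multilayer}
Let $\alpha,\beta,p,q>1$. The iteration converges linearly to a maximiser for all connected objectives \eqref{eq:multilayer} and all positive starts if and only if $p>\alpha$, $q>\beta$ and $q\ge p^*$. If $\tau<1$, the smallest rate valid for all these objectives and starts is $\tau=\max\{a,b,\sigma\}$.
\end{corollary}

\begin{remark}
It is asserted in \cite[Section 3]{BST} that \eqref{eq:iter} converges to a local maximum for all parameters. This needs a restriction, since the iterates in Lemmas~\ref{lem:osc} and~\ref{lem:corner} do not converge at all. The argument given there applies Euler's identity as if $f$ were homogeneous of degree one in the pair $(x,c)$, whereas its joint degree is two. We do not use that assertion.
\end{remark}

\section{Approximating the maximum for small values of $p$}\label{sec:small}

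The best partitions in \cite{BST} were mostly obtained with $\alpha=10$ and $p=q=2$. Since $p<\alpha$, Theorem~\ref{thm:sharp} rules out global convergence of \eqref{eq:iter} for this choice. The next result shows that, unless $\mathrm P=\mathrm{NP}$, no other efficient method reaches the maximum either, although a constant fraction of it is easy to obtain. The proof is in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:small}
Let $1<p<\alpha$ and let $f$ be the multiplex objective \eqref{eq:multiplex}.
\begin{enumerate}
\item Let $q\ge p^*$, and run \eqref{eq:iter} from the uniform start with the exponent $p$ in place of $\alpha$ in \eqref{eq:kernel}. Then, for every $m\ge1$, the original objective satisfies
\[
\max_{0\le t<m}f(x^{(t)},c^{(t+1)})\ge2^{1/\alpha-1/p}\,(nL)^{-\sqrt{q-1}/(2m)}\,\lambda.
\]
\item For fixed rational $p$ and $\alpha$, there is a $\delta>0$ such that estimating $\lambda$ with relative error $\delta$ is NP-hard, even for single-layer networks of bounded degree.
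\end{enumerate}
\end{theorem}

For $\alpha=10$ and $p=q=2$ we have $2^{1/\alpha-1/p}>0.757$. Thus $O(\log(nL))$ iterations yield three quarters of the global maximum on every network. For the unsmoothed maximum kernel, the single-layer problem amounts to orienting the edges so as to maximise the $p^*$-norm of the indegrees. Hardness results for orientation problems of this kind appear in \cite{CFJ,BM}. Part (ii) shows that hardness sets in as soon as $\alpha$ exceeds $p$.

\section{Comparison of convergence rates}\label{sec:compare}

In the notation \eqref{eq:tau}, the matrix \eqref{eq:M} has spectral radius
\[
\rho(M)=a+\sqrt{a^2+2\sigma^2}>\max\{2a,\sqrt2\,\sigma\}.
\]
The matrix used in \cite{BT} has diagonal entries $2a$, $2b$ and off-diagonal entries $2/(p-1)$, $2/(q-1)$. Its spectral radius is $a+b+\sqrt{(a-b)^2+4\sigma^2}>2\tau$. Hence Theorem~\ref{thm:conv} strictly improves both rates for every choice of parameters. Table~\ref{tab} lists some values.

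\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline\hline
Objective&$p$&$q$&Spectral radius in \cite{BST,BT}&$\tau$\\\hline
Multiplex, $\alpha=10$&22&2&0.957&0.429\\
&22&22&0.862&0.429\\
&11&2&1.905&0.900\\\hline
Multilayer, $\alpha=\beta=10$&22&22&0.952&0.429\\
&11&11&2.000&0.900\\\hline\hline
\end{tabular}
\caption{Earlier bounds and exact worst-case rates. A spectral radius above one gives no guarantee.}\label{tab}
\end{table}

In the first row, $\rho(M)^t$ needs more than $400$ steps to fall below $10^{-8}$, whereas $\tau^t$ needs $22$. The latter is in line with the $26$ and $28$ iterations reported for these parameters in \cite[Section 6]{BST}.

\section{Conclusion}

We determined all parameters for which the nonlinear spectral method converges to the global maximum on every multiplex network, together with its worst-case rate, and extended the linear convergence results to multilayer networks. The threshold $p=\alpha$ is also a barrier for arbitrary polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$. In the range $p\ge\alpha$, $q<p^*$, we showed that the iteration can fail but make no claim about other algorithms.

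\appendix

\section{Proof of Theorem~\ref{thm:conv}}\label{app:A}

The proof rests on four lemmas. Fix a maximiser $(x^*,c^*)$, which may have zero entries, and let $\mathcal E^*$ be the set of edges with $g_e(x^*)h_e(c^*)>0$. We draw a random edge $E\in\mathcal E^*$, node $I$ and layer $K$ according to
\[
\Prob(E=e,I=i,K=k)=\frac{g_e(x^*)h_e(c^*)}{\lambda}\cdot
\frac{B_{ei}(x_i^*)^\alpha}{g_e(x^*)^\alpha}\cdot
\frac{D_{ek}(c_k^*)^\beta}{h_e(c^*)^\beta}.
\]

\begin{lemma}\label{lem:marg}
We have $\Prob(I=i)=(x_i^*)^p$ and $\Prob(K=k)=(c_k^*)^q$ for all $i$ and $k$.
\end{lemma}
\begin{proof}
If $x_i^*=0$, both sides of the first identity vanish. Otherwise multiply $x_i^*$ by $\exp(s)$. The summands of $f$ outside $\mathcal E^*$ remain zero and the others are smooth in $s$. The function $\log f-\log\|x\|_p$ is maximal at $s=0$, and its derivative there is $\Prob(I=i)-(x_i^*)^p$. The second identity follows in the same way.
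\end{proof}

For a positive pair $(x,c)$, put $u_i=\log(x_i/x_i^*)$ and $v_k=\log(c_k/c_k^*)$ on the supports of $x^*$ and $c^*$. Define the random variables
\[
G=\log\frac{g_E(x)}{g_E(x^*)},\qquad H=\log\frac{h_E(c)}{h_E(c^*)}
\]
and the numbers
\[
X=-\E u_I,\qquad Y=-\E v_K,\qquad S=-\E G,\qquad T=-\E H.
\]
A subscript $t$ denotes their values at the $t$-th iterate. By Lemma~\ref{lem:marg},
\[
V_t=\sqrt{p-1}\,X_t+\sqrt{q-1}\,Y_t.
\]
The splitting mentioned in Section~\ref{sec:intro} is $X=(X-S)+S$ and $Y=(Y-T)+T$.

\begin{lemma}\label{lem:step}
Let $(x,c)\in\mathcal S^+$, and let primes denote values after one step of \eqref{eq:iter}. Then
\begin{equation}\label{eq:split}
0\le S\le X,\qquad 0\le T\le Y,\qquad \log\frac\lambda{f(x,c)}\le S+T,
\end{equation}
and
\begin{align}
(p-1)X'+\log\frac\lambda{f(x',c)}&\le(\alpha-1)(X-S)+T,\label{eq:stepx}\\
(q-1)Y'+\log\frac\lambda{f(x,c')}&\le(\beta-1)(Y-T)+S.\label{eq:stepc}
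\end{align}
\end{lemma}
\begin{proof}
The objective \eqref{eq:general} is symmetric in the roles of nodes and layers, so it suffices to treat the nodes. Dropping the edges outside $\mathcal E^*$ gives
\[
\E\exp(G)\le\frac{f(x,c^*)}\lambda\le1,\qquad \E\exp(G+H)\le\frac{f(x,c)}\lambda.
\]
By Jensen's inequality, $S\ge0$ and the last claim in \eqref{eq:split} holds. Dropping the nodes with $x_i^*=0$ from $g_E(x)$ and using Jensen's inequality again gives
\begin{equation}\label{eq:jensen}
G\ge\frac1\alpha\log\E[\exp(\alpha u_I)\mid E]\ge\E[u_I\mid E].
\end{equation}
Taking expectations yields $S\le X$.

Now let $x_i^*>0$. Keeping only the edges in $\mathcal E^*$, we obtain
\begin{align}
\frac{\partial f}{\partial x_i}(x,c)
&=\sum_{e\in\mathcal E}B_{ei}\Big(\frac{x_i}{g_e(x)}\Big)^{\alpha-1}h_e(c)\nonumber\\
&\ge\frac\lambda{x_i^*}\sum_{e\in\mathcal E^*}\Prob(E=e,I=i)
\Big(\frac{x_i\,g_e(x^*)}{x_i^*\,g_e(x)}\Big)^{\alpha-1}\frac{h_e(c)}{h_e(c^*)}\nonumber\\
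&=\lambda\,(x_i^*)^{p-1}\,\E\big[\exp\big((\alpha-1)(u_I-G)+H\big)\bigm|I=i\big],\label{eq:grad}
\end{align}
where the last step uses Lemma~\ref{lem:marg}. Since $f(\cdot,c)$ is convex and homogeneous of degree one,
\[
\|\nabla_xf(x,c)\|_{p^*}=\langle x',\nabla_xf(x,c)\rangle
=f(x,c)+\langle x'-x,\nabla_xf(x,c)\rangle\le f(x',c).
\]
Hence $(x_i')^{p-1}$ is at least \eqref{eq:grad} divided by $f(x',c)$. Taking logarithms and applying Jensen's inequality, we find
\[
(p-1)u_i'\ge\log\frac\lambda{f(x',c)}+\E\big[(\alpha-1)(u_I-G)+H\bigm|I=i\big].
\]
Averaging over $I$ gives \eqref{eq:stepx}.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $a,b<1$. Suppose that $\sigma<1$, or that $\sigma=1$ and $f$ is connected. Then $x^*$ and $c^*$ are positive.
\end{lemma}
\begin{proof}
For small $\varepsilon>0$ let $x_i=((x_i^*)^p+\varepsilon)^{1/p}$ and $c_k=((c_k^*)^q+\varepsilon)^{1/q}$. By homogeneity,
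\[
f(x,c)\le\lambda(1+n\varepsilon)^{1/p}(1+L\varepsilon)^{1/q}=\lambda+O(\varepsilon).
\]
The increments $\Delta_e=g_e(x)h_e(c)-g_e(x^*)h_e(c^*)$ are nonnegative, so each of them is $O(\varepsilon)$.

If exactly one of $g_e(x^*)$ and $h_e(c^*)$ vanishes, then $\Delta_e$ is at least of order $\varepsilon^{1/p}$ or $\varepsilon^{1/q}$. If neither vanishes but $e$ meets a node or layer with a zero entry, then $\Delta_e$ is at least of order $\varepsilon^{\alpha/p}$ or $\varepsilon^{\beta/q}$. All four exponents are below one, so neither case occurs. Thus the entries of $x^*$ and $c^*$ met by any one edge are all positive or all zero.

If they are all zero, then $\Delta_e$ is of order $\varepsilon^{1/p+1/q}$, which is impossible for $\sigma<1$. If $f$ is connected, positivity spreads along edges from one node to all nodes, and the zero case is again impossible. Since every node and every layer is met by an edge, the claim follows.
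\end{proof}

\begin{lemma}\label{lem:local}
Under the assumptions of Lemma~\ref{lem:pos}, every sequence of iterates that converges to $(x^*,c^*)$ does so linearly. If $\tau<1$, it converges at rate $\tau$.
\end{lemma}
\begin{proof}
For $z=(u,v)$ and $\hat z=(\hat u,\hat v)$ in $\R^n\times\R^L$, define the inner product
\[
\langle z,\hat z\rangle=(p-1)\E[u_I\hat u_I]+(q-1)\E[v_K\hat v_K],
\]
and let $\mathcal H=\{z:\E u_I=\E v_K=0\}$. Up to a rescaling of $x$ and of $c$, each positive pair has unique logarithmic coordinates $(u,v)\in\mathcal H$. As the maximiser is positive, \eqref{eq:grad} and the first inequality in \eqref{eq:jensen} are equalities. In these coordinates the iteration is therefore the smooth map $\Phi:\mathcal H\to\mathcal H$ that computes
\begin{align*}
u_i'&=\tfrac1{p-1}\log\E\big[\exp\big((\alpha-1)(u_I-G)+H\big)\bigm|I=i\big],\\
v_k'&=\tfrac1{q-1}\log\E\big[\exp\big((\beta-1)(v_K-H)+G\big)\bigm|K=k\big]
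\end{align*}
and subtracts the means, which is the orthogonal projection onto $\mathcal H$. Note that $\Phi(0)=0$.

Write $Pu=\E[u_I\mid E]$ and $Qu=u_I-Pu$, and likewise $Pv=\E[v_K\mid E]$ and $Qv=v_K-Pv$. To first order in $z$ we have $G=Pu$ and $H=Pv$. Hence, for $z,\hat z\in\mathcal H$,
\begin{equation}\label{eq:jac}
\langle\Phi'(0)z,\hat z\rangle=(\alpha-1)\E[Qu\,Q\hat u]+(\beta-1)\E[Qv\,Q\hat v]+\E[Pv\,P\hat u+Pu\,P\hat v].
\end{equation}
In particular, $\Phi'(0)$ is self-adjoint. Since $2|Pu\,Pv|\le\sigma\big((p-1)(Pu)^2+(q-1)(Pv)^2\big)$,
\begin{equation}\label{eq:quad}
|\langle\Phi'(0)z,z\rangle|\le(p-1)\E\big[a(Qu)^2+\sigma(Pu)^2\big]+(q-1)\E\big[b(Qv)^2+\sigma(Pv)^2\big].
\end{equation}
Now $\E u_I^2=\E(Qu)^2+\E(Pu)^2$, and similarly for $v$, so $\|\Phi'(0)\|\le\tau$.

If $\sigma=1$, we still have $\|\Phi'(0)\|<1$. Otherwise the left side of \eqref{eq:quad} equals one for some unit vector $z\in\mathcal H$. As $a<1$, this forces $Qu=0$. Then $u$ is constant on the nodes met by each edge, hence constant by connectivity, hence zero. But then \eqref{eq:jac} gives $|\langle\Phi'(0)z,z\rangle|\le b<1$, a contradiction.

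Choose $\theta\in(0,1)$ with $\theta\ge\|\Phi'(0)\|$, taking $\theta=\tau$ if $\tau<1$. The coordinates $z_t$ of the iterates tend to zero, so Taylor's theorem gives a constant $C_1$ with
\[
\|z_{t+1}\|\le\theta\|z_t\|(1+C_1\|z_t\|)\qquad\text{for all }t.
\]
Thus $\|z_t\|$ eventually decays geometrically and is summable. It follows that
\[
\|z_t\|\le\theta^t\|z_0\|\prod_{s\ge0}(1+C_1\|z_s\|)
\]
with a finite product. The map from $\mathcal H$ back to $\mathcal S^+$ is smooth, which gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Divide \eqref{eq:stepx} by $\sqrt{p-1}$ and \eqref{eq:stepc} by $\sqrt{q-1}$, add the results, and drop the nonnegative logarithm in \eqref{eq:stepx}. This gives
\begin{multline}\label{eq:master}
V_{t+1}+\frac1{\sqrt{q-1}}\log\frac\lambda{f(x^{(t)},c^{(t+1)})}\\
\le\sqrt{p-1}\,\big[a(X_t-S_t)+\sigma S_t\big]+\sqrt{q-1}\,\big[b(Y_t-T_t)+\sigma T_t\big]\le\tau V_t,
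\end{multline}
where the last step uses \eqref{eq:split}.

(i) The bound on $V_t$ follows by iterating \eqref{eq:master}, and the bound on the series by telescoping it. The remaining estimate follows from $\log(\lambda/f)\le S+T\le X+Y$. For the uniform start the two divergences are at most $\log n$ and $\log L$, and their coefficients in $V_0$ are at most $1/2$.

(ii) Here $V_t\to0$, so the iterates converge to $(x^*,c^*)$ by Pinsker's inequality. The maximiser was arbitrary, so it is unique. Lemmas~\ref{lem:pos} and~\ref{lem:local} give positivity and the rate.

For the last two parts, note that $V_t$ is nonincreasing and nonnegative, so $V_t-V_{t+1}\to0$. By \eqref{eq:master}, this difference dominates a positive combination of the four nonnegative quantities
\begin{equation}\label{eq:slack}
(1-a)(X_t-S_t),\qquad(1-b)(Y_t-T_t),\qquad(1-\sigma)S_t,\qquad(1-\sigma)T_t.
\end{equation}
All four therefore tend to zero.

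(iii) The maximiser is positive by Lemma~\ref{lem:pos}, so the bound $V_t\le V_0$ keeps the iterates in a compact subset of $\mathcal S^+$. By \eqref{eq:slack}, every accumulation point $(x,c)$ has $X=S$, and thus equality throughout \eqref{eq:jensen}. Strict convexity of the exponential makes $u$ constant on the nodes met by each edge. By connectivity $x$ is a multiple of $x^*$, and so $x=x^*$. Hence $x^{(t)}\to x^*$ and $S_t\to0$. Since also $Y_t-T_t\to0$, inequality \eqref{eq:stepc} gives $Y_{t+1}\to0$, that is, $c^{(t)}\to c^*$. Uniqueness follows as in (ii), and Lemma~\ref{lem:local} gives linear convergence.

(iv) By \eqref{eq:slack} we have $S_t,T_t\to0$, so $f(x^{(t)},c^{(t)})\to\lambda$ by \eqref{eq:split}. Any accumulation point in the compact set $\mathcal S$ is thus a maximiser. Following \cite{Ari,CT}, we now take this point as $(x^*,c^*)$. The corresponding $V_t$ is nonincreasing and tends to zero along a subsequence. Hence $V_t\to0$, and the whole sequence converges.
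\end{proof}

\section{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:multilayer}}\label{app:B}

We construct the required networks in five lemmas. Let $\phi(r,s)=(r/\kappa(r,s))^{\alpha-1}$ for $r,s>0$. Then $\phi(r,s)\le\min\{1,(r/s)^{\alpha-1}\}$, and $\phi(r,s)\ge1/2$ if $r\ge s$. Up to normalisation, one step of the multiplex iteration is
\begin{equation}\label{eq:explicit}
(x_i')^{p-1}\propto\sum_kc_k\sum_jA^{(k)}_{ij}\phi(x_i,x_j),\qquad
(c_k')^{q-1}\propto\sum_{i,j}A^{(k)}_{ij}\kappa(x_i,x_j).
\end{equation}

\begin{lemma}\label{lem:star}
Let $p<\alpha$. For the single-layer star with $N\ge2$ leaves, there is a nonempty open set of starts from which the iterates converge to a point with $f\le N^{-1/p}\lambda$.
\end{lemma}
\begin{proof}
Call the centre $0$ and let $r=x_0/\min_{j\ge1}x_j$. If $r\le1$, then \eqref{eq:explicit} gives $(r')^{p-1}\le2Nr^{\alpha-1}$. On the open set where $2Nr^{\alpha-p}<2^{1-p}$ we thus have $r'\le r/2$. This set is therefore invariant, and $r$ tends to zero on it. Then $\phi(x_j,x_0)\to1$ for every leaf $j$, so the iterates converge to $(0,N^{-1/p},\dots,N^{-1/p})$. The objective there is $2N^{1-1/p}$, whereas $(1,0,\dots,0)$ gives $2N$.
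\end{proof}

For even $N$, let $\mathcal C_N$ be the following two-layer network. Its nodes form two sets $U_1,U_2$ of size $N$. Layer $k$ consists of the complete graph on $U_k$ together with a fixed perfect matching between $U_1$ and $U_2$, the same in both layers. We write $m_k$ for the mean of $x$ over $U_k$.

\begin{lemma}\label{lem:osc}
Let $q<p^*$. For large $N$, the iteration on $\mathcal C_N$ has no limit for a nonempty open set of starts.
\end{lemma}
\begin{proof}
The first sum in \eqref{eq:explicit} is at most $Nc_1+c_2$ for every $i\in U_1$. It is at least $Nc_2/4$ for the $N/2$ nodes of $U_2$ with the largest entries, because each of them has $\phi\ge1/2$ against the other $N/2$. Since $(r+s)/2\le\kappa(r,s)\le r+s$, the second sum is at least $N^2m_1$ for $k=1$ and at most $2N^2m_2+2Nm_1$ for $k=2$. Therefore
\begin{equation}\label{eq:ratios}
\Big(\frac{m_1'}{m_2'}\Big)^{p-1}\le2^{p+1}\Big(\frac{c_1}{c_2}+\frac1N\Big),\qquad
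\Big(\frac{c_2'}{c_1'}\Big)^{q-1}\le2\Big(\frac{m_2}{m_1}+\frac1N\Big).
\end{equation}

For $\delta\in(0,1)$ put $\delta_p=\delta^{1/\sqrt{p-1}}$ and $\delta_q=\delta^{1/\sqrt{q-1}}$, and take $N\ge1/\min\{\delta_p,\delta_q\}$. Let $\Omega_1$ be the open set where $m_2/m_1<\delta_p$ and $c_1/c_2<\delta_q$. Define $\Omega_2$ by exchanging the indices $1$ and $2$. On $\Omega_1$, \eqref{eq:ratios} yields
\[
\frac{m_1'}{m_2'}\le2^{(p+2)/(p-1)}\delta_p^{\,\sigma},\qquad
\frac{c_2'}{c_1'}\le4^{1/(q-1)}\delta_q^{\,\sigma}.
\]
The constants do not depend on $N$, and $\sigma>1$. For small $\delta$ the iteration therefore maps $\Omega_1$ into $\Omega_2$ and, by symmetry, $\Omega_2$ into $\Omega_1$. The ratio $c_1/c_2$ is then alternately below $\delta_q$ and above $1/\delta_q$.
\end{proof}

\begin{lemma}\label{lem:corner}
Let $p=\alpha$ and $q=p^*$. There is a two-layer network on which the iteration has no limit for a nonempty open set of starts.
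\end{lemma}
\begin{proof}
Take two hubs $1,2$ and $N$ further nodes, and let layer $k$ join hub $k$ to these $N$ nodes. Put
\[
y=\log\frac{x_1}{x_2},\qquad w=\frac1{p-1}\log\frac{c_1}{c_2}=(q-1)\log\frac{c_1}{c_2},\qquad
r=\frac{\max_{j\ge3}x_j}{\min\{x_1,x_2\}}.
\]
For $k\le2<j$ we have $x_k\le\kappa(x_k,x_j)\le(1+r)x_k$. Hence $(1+r)^{1-p}\le\phi(x_k,x_j)\le1$ and $\phi(x_j,x_k)\le r^{p-1}$. Inserting these bounds into \eqref{eq:explicit} gives
\[
|y'-w|\le r,\qquad|w'-y|\le r,\qquad r'\le(2/N)^{1/(p-1)}\exp(|w|)(1+r)\,r.
\]
Choose $N$ so large that $r'\le r/2$ whenever $|w|\le2$ and $r\le1$. Start in the open set where $r<1/8$, $|y-1|<1/4$ and $|w+1|<1/4$. By induction,
\[
r_t\le2^{-t-3},\qquad\max\big\{|y_t-(-1)^t|,\ |w_t+(-1)^t|\big\}\le\tfrac12-2^{-t-2}.
\]
So $w_t$ is alternately below $-1/2$ and above $1/2$, and $c^{(t)}$ has no limit.
\end{proof}

\begin{lemma}\label{lem:path}
Let $p=\alpha$. On the single-layer path with five nodes, the iteration does not converge linearly to a maximiser from any positive start.
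\end{lemma}
\begin{proof}
With $s_i=\kappa(x_i,x_{i+1})$ we have $f=2\sum_{i=1}^4s_i$ and $\sum_{i=1}^4s_i^p=2-x_1^p-x_5^p$. H\"older's inequality gives $f\le2\cdot4^{1/p^*}2^{1/p}$, with equality exactly when $x_1=x_5=0$ and all $s_i$ agree. The only maximiser is thus $x^*=2^{-1/p}(0,1,0,1,0)$.

The update can be written as
\[
x_i'=\frac{x_iR_i(x)}{\big(\sum_jx_j^pR_j(x)^p\big)^{1/p}},\qquad
R_i(x)=\Big(\sum_jA^{(1)}_{ij}\kappa(x_i,x_j)^{1-p}\Big)^{1/(p-1)}.
\]
The functions $R_i$ are positive and Lipschitz near $x^*$, and $R_2=R_3=R_4$ at $x^*$. Hence $x_3'/x_3=1+O(\|x-x^*\|)$. If $\|x^{(t)}-x^*\|$ were summable, the product of these positive factors would have a positive limit, contradicting $x_3^*=0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $0<\theta<\max\{a,\sigma\}<1$. For some network with $L\le2$ and some positive start, the iteration does not converge at rate $\theta$. If $\theta<a$, one layer suffices.
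\end{lemma}
\begin{proof}
By Theorem~\ref{thm:conv} the maximiser is unique and positive, so it inherits every symmetry of the network. If $\theta<a$, take a single edge. Then $x_1^*=x_2^*$ and $\log(x_1'/x_2')=a\log(x_1/x_2)$, so any start with $x_1\ne x_2$ will do.

Otherwise fix $\theta_1$ with $\theta<\theta_1<\sigma$ and take $\mathcal C_N$, for which $c_1^*=c_2^*$. If $x$ is constant on $U_1$ and on $U_2$, then so is $x'$. Put $y=\log(m_1/m_2)$, $w=\log(c_1/c_2)$ and $\varepsilon=2^{1-1/\alpha}/(N-1)$. For such vectors, \eqref{eq:explicit} reads
\[
y'=\frac1{p-1}\log\frac{c_1+\varepsilon(c_1+c_2)\phi(m_1,m_2)}{c_2+\varepsilon(c_1+c_2)\phi(m_2,m_1)},\qquad
w'=\frac1{q-1}\log\frac{m_1+\varepsilon\kappa(m_1,m_2)}{m_2+\varepsilon\kappa(m_1,m_2)}.
\]
This defines a smooth map $\Gamma_\varepsilon$ of $(y,w)\in\R^2$ that fixes the origin. Rescaling to $c_1+c_2=\kappa(m_1,m_2)=1$ shows that both numerators are nondecreasing, and both denominators nonincreasing, in $y$ and in $w$. So $\Gamma_\varepsilon$ preserves the entrywise order.

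The positive vector $d=((p-1)^{-1/2},(q-1)^{-1/2})$ satisfies $\Gamma_0'(0)d=\sigma d$. For large $N$ we therefore have $\Gamma_\varepsilon'(0)d>\theta_1d$ in both entries, and there is a $\delta>0$ with $\Gamma_\varepsilon(sd)\ge\theta_1sd$ for $0\le s\le\delta$. Starting from $\delta d$, monotonicity gives $(y_t,w_t)\ge\theta_1^t\delta d$ for all $t$. Convergence at rate $\theta$ would imply $w_t=O(\theta^t)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Sufficiency in (i) and (ii), and the validity of the rate in (iii), follow from parts (ii)--(iv) of Theorem~\ref{thm:conv} with $\beta=1$. Lemmas~\ref{lem:star}, \ref{lem:osc} and~\ref{lem:corner} cover all parameters excluded in (i). Together with Lemma~\ref{lem:path} they cover all parameters excluded in (ii). Lemma~\ref{lem:lower} shows that the rate in (iii) cannot be lowered.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multilayer}]
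Sufficiency and the rate again follow from Theorem~\ref{thm:conv}. For a multiplex network, \eqref{eq:multilayer} equals $2^{1/\beta}$ times \eqref{eq:multiplex}, and the iterates are the same. Hence $p>\alpha$ and $q\ge p^*$ are necessary, and no rate below $\max\{a,\sigma\}$ is valid. Exchanging nodes and layers in the single-layer examples of Lemmas~\ref{lem:star}, \ref{lem:path} and~\ref{lem:lower} gives connected objectives \eqref{eq:multilayer} with $n=1$. They show that $q>\beta$ is necessary and that no rate below $b$ is valid.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:C}

\begin{proof}[Proof of part \textup{(i)}]
Let $\tilde f$ be the objective with kernel exponent $p$, and let $\tilde\lambda$ be its maximum. Comparing the $\alpha$-norm and the $p$-norm on $\R^2$ gives $2^{1/\alpha-1/p}\tilde f\le f\le\tilde f$, so $\tilde\lambda\ge\lambda$. Theorem~\ref{thm:conv}(i) applies to $\tilde f$ with $\tau=1$. Hence some $t<m$ satisfies
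\[
\log\frac{\tilde\lambda}{\tilde f(x^{(t)},c^{(t+1)})}\le\frac{\sqrt{q-1}\,\log(nL)}{2m},
\]
and the claim follows.
\end{proof}

For part (ii) we use the following known result \cite{AK,BK}. There is a $\gamma>0$ such that it is NP-hard to estimate, with relative error $\gamma$, the size of a maximum cut in a simple graph of maximum degree three. This size is additive over components, so the graph may be assumed connected with at least two vertices.

\begin{proof}[Proof of part \textup{(ii)}]
Let $(W,F)$ be such a graph, with $m$ vertices and maximum cut size $\chi$. Two-colouring a spanning tree shows that $\chi\ge m-1\ge m/2$.

For a constant $N$ chosen below, we build a single-layer network on the nodes $(v,i,\pm)$ with $v\in W$ and $1\le i\le N$. We join $(v,i,+)$ to $(v,j,-)$ for all $v,i,j$. For every $vw\in F$ and every $i$, we also join $(v,i,+)$ to $(w,i,+)$ and $(v,i,-)$ to $(w,i,-)$. This network is connected and has maximum degree at most $N+3$.

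Define $\psi(r,s)=\kappa(r,s)-(r^p+s^p)/p$ for $r,s\ge0$, and for $y,z\in\R^W_{\ge0}$ let
\[
\Psi(y,z)=N\sum_{v\in W}\psi(y_v,z_v)+\sum_{vw\in F}\big(\kappa(y_v,y_w)+\kappa(z_v,z_w)\big).
\]
Write $x^{i\pm}=(x_{(v,i,\pm)})_{v\in W}$. Since $f$ counts each edge twice, every $x\ge0$ satisfies
\[
\frac{f(x,1)}{2N}-\frac{\|x\|_p^p}p=\frac1{N^2}\sum_{i,j=1}^N\Psi(x^{i+},x^{j-}).
\]
We maximise both sides over all $x\ge0$. On the left we use homogeneity. On the right, the upper bound $\max\Psi$ is attained by taking $x^{i+}$ and $x^{j-}$ independent of $i$ and $j$. Thus
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac1{p^*}\Big(\frac\lambda{2N}\Big)^{p^*}=\max\Psi.
\end{equation}

Because $p<\alpha$, we have $\kappa(r,s)\le(r^p+s^p)^{1/p}$, with equality only if $rs=0$. So $\psi\le1/p^*$, with equality exactly on $Z=\{(1,0),(0,1)\}$. Let $d(r,s)$ be the $\ell_1$-distance from $(r,s)$ to $Z$, and put
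\[
\omega_N=\sup_{r,s\ge0}\big\{3d(r,s)-N\big(1/p^*-\psi(r,s)\big)\big\}\ge0.
\]
Fix $\varepsilon>0$. On the closed set where $d\ge\varepsilon$, the ratio $(1/p^*-\psi)/d$ is continuous and positive, and it tends to infinity at infinity. It therefore has a positive minimum there, so $\omega_N\le3\varepsilon$ for large $N$. Hence $\omega_N\to0$.

If all pairs $(y_v,z_v)$ lie in $Z$, they describe a cut of $(W,F)$, and every cut arises in this way. A cut edge then contributes $2$ to the second sum in $\Psi$, and an uncut edge contributes $2^{1/\alpha}$. For general $y,z$, move each pair to a nearest point of $Z$. The second sum changes by at most $3\sum_vd(y_v,z_v)$, because $\kappa$ is $1$-Lipschitz in the $\ell_1$-norm and all degrees in $(W,F)$ are at most three. With \eqref{eq:Lambda} we conclude that
\begin{equation}\label{eq:cut}
0\le\Lambda-\frac{Nm}{p^*}-2^{1/\alpha}|F|-(2-2^{1/\alpha})\chi\le\omega_Nm.
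\end{equation}

Now fix $N$ with $\omega_N\le(2-2^{1/\alpha})\gamma/4$. This choice depends only on $p$, $\alpha$ and $\gamma$. By \eqref{eq:cut} we have $\Lambda=O(m)$, so an estimate of $\lambda$ with relative error $\delta$ determines $\Lambda$ up to $O(\delta m)$. Solving \eqref{eq:cut} for $\chi$, in polynomial time and with rounding error $O(\delta m)$, gives $\chi$ up to $\gamma m/4+O(\delta m)$. For a small enough constant $\delta$ this error is at most $\gamma m/2\le\gamma\chi$, which completes the reduction.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BE} Borgatti SP, Everett MG. 2000 Models of core/periphery structures. \emph{Soc. Networks} \textbf{21}, 375--395.
\bibitem{TH19} Tudisco F, Higham DJ. 2019 A nonlinear spectral method for core-periphery detection in networks. \emph{SIAM J. Math. Data Sci.} \textbf{1}, 269--292.
\bibitem{BST} Bergermann K, Stoll M, Tudisco F. 2023 A nonlinear spectral core-periphery detection method for multiplex networks. arXiv:2310.19697.
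\bibitem{BT} Bergermann K, Tudisco F. 2024 Core-periphery detection in multilayer networks. arXiv:2412.04179.
\bibitem{TH22} Tudisco F, Higham DJ. 2022 Core-periphery detection in hypergraphs. arXiv:2202.12769.
\bibitem{Boyd} Boyd DW. 1974 The power method for $\ell^p$ norms. \emph{Linear Algebra Appl.} \textbf{9}, 95--101.
\bibitem{PS} Pirazzini M, Spielman DA. 2026 A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices. arXiv:2611.09601.
\bibitem{GHT} Gautier A, Hein M, Tudisco F. 2020 Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains. arXiv:2002.02447.
\bibitem{Ari} Arimoto S. 1972 An algorithm for computing the capacity of arbitrary discrete memoryless channels. \emph{IEEE Trans. Inf. Theory} \textbf{18}, 14--20.
\bibitem{CT} Csisz\'ar I, Tusn\'ady G. 1984 Information geometry and alternating minimization procedures. \emph{Statist. Decisions}, Suppl. \textbf{1}, 205--237.
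\bibitem{Zhang} Zhang L. 2011 Proportional response dynamics in the Fisher market. \emph{Theor. Comput. Sci.} \textbf{412}, 2691--2698.
\bibitem{CL} Chu C-N, Li Y-H. 2026 Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335.
\bibitem{CFJ} Cardinal J, Fiorini S, Joret G. 2008 Minimum entropy orientations. \emph{Oper. Res. Lett.} \textbf{36}, 680--683.
\bibitem{BM} Borsik NA, Madarasi P. 2025 Separable convex optimization over indegree polytopes. arXiv:2509.06182.
\bibitem{AK} Alimonti P, Kann V. 2000 Some APX-completeness results for cubic graphs. \emph{Theor. Comput. Sci.} \textbf{237}, 123--134.
\bibitem{BK} Berman P, Karpinski M. 1999 On some tighter inapproximability results. In \emph{Proc. ICALP 1999}, Lecture Notes in Computer Science \textbf{1644}, 200--209.
\end{thebibliography}

\end{document}
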